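# Optimal Accuracy of the Connection between Mean-Field Games and Social Welfare Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely a social welfare optimization problem can reproduce a Nash equilibrium. The setting is a mean-field game of $N$ heterogeneous, possibly non-convex agents, coupled through their average state in a Hilbert space of dimension $d\le\infty$. Li, Zhang and Zhao proved that, under strong duality, the optimum of a modified social welfare is an $\epsilon$-Nash equilibrium with $\epsilon=O(N^{-1/2})$. Later methods reach $O(N^{-1})$. We add a separable correction to the welfare and dispense with duality. For a smooth, strongly monotone coupling, the corrected optimum has $\epsilon=O(\sqrt{\min\{d,N\}}/N^{2})$. For a smooth monotone coupling in fixed dimension, a variant has $\epsilon=O(N^{-3/2})$. Examples show that no choice of strategies can improve either rate, and that $N^{-1}$ is optimal for general smooth couplings.

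## 1 Introduction

Mean-field game theory replaces the interaction among many agents by the interaction of each agent with an aggregate [1], [2]. In a population of size $N$, the resulting strategies form an $\epsilon$-Nash equilibrium. The size of $\epsilon$ matters most when costs or action sets are non-convex, since an exact equilibrium may then fail to exist.

Li, Zhang and Zhao [3] related such equilibria to optimization. Their agents pay a price $F(\bar x)$ that depends on the average state, and their social welfare includes a virtual supplier whose marginal cost is this price. Their main theorem states that, under strong duality, every social optimum solves the mean-field equations, and is therefore an $O(N^{-1/2})$-Nash equilibrium.

Several approaches give the order $N^{-1}$. It was obtained for smooth Markov models in [4]. The $\alpha$-potential framework [5], [6] yields an $\alpha$-Nash equilibrium from one minimization, with $\alpha=O(N^{-1})$ for a class of mean-field interactions. The work closest to ours is that of Liu, Oudjane and Wan [7]. For deterministic non-convex aggregative games in dimension $d$, with more general costs than those considered here, they proved that $O(\sqrt d/N)$-Nash equilibria exist. Bonnans et al. [8] bounded the relaxation gap of the associated optimization problem, but not the incentives of individual agents. In weighted congestion games, affine costs admit an exact potential [9], whereas most nonlinear costs can destroy pure equilibria [10]. Approximate potentials give multiplicative guarantees there [11], [12], including a factor $1+o(1)$ for large populations [13]. To our knowledge, no bound of order $o(N^{-1})$ was known for non-convex agents with a general nonlinear coupling.

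We go below this order and identify the best possible rates. The contributions are the following.

- First, we construct a corrected social welfare whose optimum is an $O(\sqrt{\min\{d,N\}}/N^2)$-Nash equilibrium when $F$ is smooth and strongly monotone. The rate is $N^{-2}$ in fixed dimension and $N^{-3/2}$ in every Hilbert space. No duality, convexity or compactness is assumed, and the correction is found in $O(\log\log N)$ rounds.
- Second, we obtain the same rate for non-monotone $F$ in the strong duality setting of [3], provided that the supplier's optimum is non-degenerate.
- Third, we obtain the rate $N^{-3/2}$ in fixed dimension when $F$ is smooth and merely monotone.
- Fourth, we prove matching lower bounds. They apply to all admissible strategy profiles, however they are constructed.

The resulting worst-case accuracies are as follows.

| Smooth gradient coupling | Dimension | Best attainable $\epsilon$ |
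|---|---|---|
| arbitrary | $6\le d\le\infty$ | $\Theta(N^{-1})$ |
| monotone | fixed $d\ge6$ | $\Theta(N^{-3/2})$ |
| strongly monotone | $2\le d\le\infty$ | $\Theta(\sqrt{\min\{d,N\}}\,N^{-2})$ |

Section 2 sets up the game, and Section 3 characterizes its approximate equilibria. Section 4 proves the upper bounds, whose consequences are drawn in Section 5. Section 6 proves the lower bounds.

## 2 Mean-Field Games in Hilbert Spaces

This section recalls the model and the main result of [3].

### 2.1 The Game

Let $\mathcal X$ be a real separable Hilbert space of dimension $d\le\infty$, with inner product $x\cdot y$ and norm $|x|$. There are $N\ge2$ agents, and we write
$$n=\min\{d,N\}.$$
Agent $i$ picks a control $u_i$ from an arbitrary nonempty set $\mathcal U_i$. Its state is a random element $x_i=f_i(u_i,\pi_i)$ of $\mathcal X$, where $\pi_i$ is a private noise. Randomized controls are available only if $\mathcal U_i$ contains them. For a profile $u=(u_1,\dots,u_N)$, put
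$$\bar x=\frac1N\sum_jx_j,\qquad \bar x_{-i}=\frac1N\sum_{j\ne i}x_j,\qquad m(u)=\mathbb E\bar x .$$
The cost of agent $i$ is
$$J_i(u)=v_i(u_i)+\mathbb E\big[F(\bar x)\cdot x_i+G(\bar x)\big],\qquad v_i(u_i)=\mathbb EV_i(x_i,u_i). \tag{1}$$
The smallest $\epsilon$ for which $u$ is an $\epsilon$-Nash equilibrium is
$$\epsilon(u)=\max_i\sup_{u_i'\in\mathcal U_i}\big[J_i(u)-J_i(u_i',u_{-i})\big].$$
The next two assumptions describe the setting of [3] and hold throughout.

**Assumption 1.** The noises are mutually independent. Every admissible control satisfies $\mathbb E|x_i|^2\le1$, and each $v_i$ is finite and bounded below.

**Assumption 2.** $F=\nabla\Phi$ for some $\Phi:\mathcal X\to\mathbb R$. The maps $F$ and $\nabla G$ are Lipschitz with constants $L$ and $\beta$.

Any other bound on the second moments reduces to $1$ by rescaling $\mathcal X$. We write $\phi=N\Phi$ and $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2$. By independence, $\bar x$ and $\bar x_{-i}$ have variance at most $1/N$.

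Rates below $N^{-1}$ require some smoothness, as Remark 2 will show.

**Assumption 3.** $F$ is three times continuously Fréchet differentiable, and $H=DF$ satisfies $\|DH\|\le M$ and $\|D^2H\|\le M$.

The operator $H(z)$ is the Hessian of $\Phi$, so it is self-adjoint, and $\|H(z)\|\le L$. The coupling is *monotone* if $H\succeq0$ everywhere. It is *strongly monotone* if $H\succeq\mu I$ everywhere for some $\mu>0$.

A profile is *$\delta$-optimal* for an objective if its value is within $\delta$ of the infimum. All objectives below are bounded below, so such profiles exist for every $\delta>0$. The letter $K$ denotes constants that may change from line to line and never depend on $N$.

### 2.2 The Known Connection and an Example

After the supplier's decision is eliminated, the welfare problem of [3] is to minimize
$$W^0(u)=\sum_iv_i(u_i)+\phi(m(u)).$$
It has strong duality if some $\lambda\in\mathcal X$ satisfies
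$$\inf W^0=\sum_i\inf_{u_i}\big[v_i(u_i)+\lambda\cdot\mathbb Ex_i\big]+\inf_z\big[\phi(z)-N\lambda\cdot z\big]. \tag{2}$$
Under (2), every minimizer of $W^0$ has $\epsilon(u)=O(N^{-1/2})$ [3, Theorems 1 and 2].

No analysis of $W^0$ can give a rate better than $N^{-1}$. Take $\mathcal X=\mathbb R$, $F(z)=z$, $G=0$, $x_i=u_i\in[\frac12,1]$ and $v_i=-u_i$. Then (2) holds with $\lambda=1$, and the unique minimizer is $u_i\equiv1$. An agent who switches to $\frac12$ gains $1/(4N)$.

### 2.3 Objective

We seek a welfare whose optimum is as close to a Nash equilibrium as the class of games permits. The example shows that it must account for each agent's effect on its own price.

## 3 Characterizing the Approximate Equilibria

This section isolates that effect. Define the *self-impact*
$$\tau(z,x)=F(z+x/N)\cdot x-\big[\phi(z+x/N)-\phi(z)\big].$$
It is the agent's payment minus the cost that the agent causes to the supplier, when the others contribute $z$ to the average.

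**Lemma 1.** We have $|\tau(z,x)|\le L|x|^2/(2N)$. Under Assumption 3, the first and second derivatives of $\tau(\cdot,x)$ have norm at most $M|x|^2/(2N)$.

Appendix A contains the proof.

Now let the supplier serve the realized average, and count the common cost once:
$$W(u)=\sum_iv_i(u_i)+\mathbb E\big[\phi(\bar x)+G(\bar x)\big].$$
Since $F(\bar x)\cdot x_i=\phi(\bar x)-\phi(\bar x_{-i})+\tau(\bar x_{-i},x_i)$, we have
$$J_i(u)=W(u)+\mathbb E\tau(\bar x_{-i},x_i)+(\text{terms independent of }u_i). \tag{3}$$
This identity gives a first-order statement in the spirit of [5], [6], which we record as a baseline.

**Proposition 1.** Every $\delta$-optimal profile for $W$ satisfies $\epsilon(u)\le\delta+L/N$.

*Proof.* A unilateral deviation lowers $W$ by at most $\delta$. By Lemma 1, it changes the second term of (3) by at most $L/N$. ∎

To go further, we evaluate the self-impact at a reference point $z\in\mathcal X$. The *corrected social welfare* is
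$$W_z(u)=W(u)+\sum_i\mathbb E\tau(z,x_i). \tag{4}$$
The correction is separable, so it only modifies the individual costs $v_i$.

**Theorem 1.** Under Assumption 3, if $u$ and $u'$ differ only in the control of agent $i$, then
$$\big|J_i(u')-J_i(u)-W_z(u')+W_z(u)\big|\le\frac MN\Big(|m(u)-z|+\frac2N\Big).$$

*Proof.* By (3), up to terms independent of $u_i$, the difference $J_i-W_z$ equals
$$\mathbb E\big[\tau(\bar x_{-i},x_i)-\tau(z,x_i)\big]. \tag{5}$$
Put $e=|m(u)-z|$ and $y=\mathbb E\bar x_{-i}$. The point $y$ is the same for $u$ and $u'$, and $|y-z|\le e+1/N$. Fix $x$ and expand $\tau(\cdot,x)$ around $y$. The linear term has mean zero, so Lemma 1 gives
$$|\mathbb E\tau(\bar x_{-i},x)-\tau(z,x)|\le\frac{M|x|^2}{2N}\Big(\tfrac12\operatorname{Var}\bar x_{-i}+|y-z|\Big)\le\frac{M|x|^2}{2N}\Big(e+\frac2N\Big).$$
Under either control, the state of agent $i$ is independent of $\bar x_{-i}$. Integrating over its law bounds (5) in absolute value by $\frac M{2N}(e+\frac2N)$. Adding the bounds for $u$ and $u'$ proves the claim. ∎

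In particular, $\epsilon(u)$ equals, up to $2M/N^2$, the largest decrease of $W_{m(u)}$ that a single agent can achieve from $u$.

## 4 Connection to the Corrected Social Welfare

By Theorem 1, it remains to find a point $z$ at which the optimum of $W_z$ has mean close to $z$. The difficulty is that, for non-convex agents, the optimum can jump as $z$ varies. We control these jumps by exchanging controls between two optimal profiles, along a partition given by a standard rounding lemma [14], [15].

**Lemma 2.** Let $y_1,\dots,y_N$ be vectors of norm at most $2$ in a Hilbert space of dimension $d'$. Then some $A\subseteq\{1,\dots,N\}$ satisfies
$$\Big|\sum_{i\in A}y_i-\sum_{i\notin A}y_i\Big|\le2\sqrt{\min\{d',N\}}.$$

A short proof is included in Appendix B.

### 4.1 Connections without Strong Duality

Curvature of $\Phi$ is needed only near the social optimum.

**Assumption 4.** There are $\mu>0$ and a convex set $Z\subseteq\mathcal X$ such that $H\succeq\mu I$ on $Z$, and $m(u)\in Z$ for every $(L+1)$-optimal profile $u$ of $W$.

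A strongly monotone coupling satisfies this with $Z=\mathcal X$, whatever the costs and control sets. The following stability estimate is the key step.

**Lemma 3.** Under Assumptions 3 and 4, there is $K_0\ge2$, depending only on $L,M,\beta,\mu$, with the following property. Put $\rho=K_0\sqrt n/N$. If $u$ and $u'$ are $\frac1N$-optimal for $W_z$ and $W_{z'}$, respectively, then
$$|m(u)-m(u')|^2\le\rho\,\max\{\rho,|z-z'|\}.$$

The lemma is proved in Appendix C. It suggests updating the reference point by substitution.

**Algorithm 1.** Choose $z^0$ with $|z^0|\le1$. For $k=0,1,\dots$, find a $\frac1N$-optimal profile $u^k$ for $W_{z^k}$, and set $z^{k+1}=m(u^k)$.

We can now state the main result.

**Theorem 2.** Let Assumptions 3 and 4 hold, let $k\ge\log_2\log_2N$, and let $0\le\delta\le1/N$. Then every $\delta$-optimal profile $u$ for $W_{z^k}$ satisfies
$$\epsilon(u)\le\delta+K\,\frac{\sqrt{\min\{d,N\}}}{N^2}, \tag{6}$$
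where $K=3MK_0$ depends only on $L,M,\beta,\mu$.

*Proof.* The profile $u$ is a valid choice of $u^k$, so we may take $u^k=u$. Define
$$\theta_j=\max\{1,|z^{j+1}-z^j|/\rho\}.$$
Since $|z^1-z^0|\le2$ and $\rho\ge2/N$, we have $\theta_0\le N$. Lemma 3, applied to $u^j$ and $u^{j+1}$, gives $\theta_{j+1}\le\sqrt{\theta_j}$. Hence $\theta_k\le N^{2^{-k}}\le2$, that is,
$$|m(u)-z^k|\le2\rho. \tag{7}$$
No deviation lowers $W_{z^k}$ by more than $\delta$. Theorem 1 therefore gives
$$\epsilon(u)\le\delta+\frac MN\Big(2\rho+\frac2N\Big)\le\delta+\frac{3M\rho}N,$$
which is (6). ∎

For affine $F$ we have $M=0$, and the optimum is an exact Nash equilibrium, in agreement with [9]. Theorem 2 also reaches non-monotone couplings.

**Corollary 1.** Let Assumption 3 hold, and let $\lambda$ satisfy (2). Suppose that, for some $z^*$ and $\mu>0$,
$$\Phi(z)-\lambda\cdot z\ge\Phi(z^*)-\lambda\cdot z^*+\tfrac\mu2|z-z^*|^2\qquad\text{for all }z.$$
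Then the conclusion of Theorem 2 holds, with $K$ depending only on $L,M,\beta,\mu$ and $|\nabla G(0)|$.

*Proof.* The growth condition implies $H(z^*)\succeq\mu I$. Thus $H\succeq\frac\mu2I$ on the ball $Z$ of radius $\mu/(2M+1)$ around $z^*$. Together with (2), the growth condition also gives
$$W^0(u)\ge\inf W^0+\tfrac12\mu N|m(u)-z^*|^2.$$
Expanding $\phi$ around $m(u)$ and $G$ around $0$ yields
$$|W(u)-W^0(u)-G(0)|\le L/2+|\nabla G(0)|+\beta/2. \tag{8}$$
Every $(L+1)$-optimal profile for $W$ therefore has $|m(u)-z^*|\le K/\sqrt N$. So Assumption 4 holds, with modulus $\mu/2$, once $N$ exceeds a constant. For smaller $N$, Theorem 1 gives $\epsilon(u)\le\delta+3M/N$, which implies (6) after $K$ is enlarged. ∎

**Remark 1.** Assumption 3 is a real restriction in infinite dimension. A non-affine pointwise nonlinearity on $L^2$, such as the sine coupling of [3], is not Fréchet differentiable. For such couplings we obtain only Proposition 1.

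### 4.2 Monotone Mean-Field Coupling

If $H$ is only positive semidefinite, the optimal mean can move far along flat directions of $\Phi$. A change in the covariances of the states is enough to cause such a move. We therefore anchor the mean and the covariance together.

Let $d<\infty$, and let $\mathcal Y$ be the product of $\mathcal X$ with the symmetric $d\times d$ matrices under the Frobenius norm. Put
$$\Gamma(u)=(m(u),S(u)),\qquad S(u)=\frac1N\sum_i\operatorname{Cov}(x_i).$$
Each pair $(\mathbb Ex_i,\operatorname{Cov}x_i)$ lies in the closed unit ball $\mathcal B$ of $\mathcal Y$, because its squared norm is at most $|\mathbb Ex_i|^2+(\operatorname{Var}x_i)^2\le1$. Hence $\Gamma(u)\in\mathcal B$. For $\zeta=(z,\Sigma)\in\mathcal B$, define
$$\widehat W_\zeta(u)=W_z(u)+\frac\kappa2|\Gamma(u)-\zeta|^2 .$$

**Assumption 5.** The dimension $d$ is finite, $F$ is monotone, and $\mathbb E|x_i|^4\le C_4$ for all admissible controls.

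**Lemma 4.** Under Assumptions 3 and 5, there are $\kappa$ and $K$, depending only on $L,M,\beta,C_4,d$, with the following property. If $u$ and $u'$ are $\frac1N$-optimal for $\widehat W_\zeta$ and $\widehat W_{\zeta'}$, respectively, then
$$|\Gamma(u)-\Gamma(u')|^2\le K\big(N^{-1}+|\zeta-\zeta'|\big).$$

Appendix D gives the proof. We fix this value of $\kappa$.

**Theorem 3.** Under Assumptions 3 and 5, there is $\zeta^*\in\mathcal B$ such that, for $0\le\delta\le1/N$, every $\delta$-optimal profile $u$ for $\widehat W_{\zeta^*}$ satisfies
$$\epsilon(u)\le\delta+KN^{-3/2}.$$
Here $K$ depends only on $L,M,\beta,C_4,d$.

*Proof.* We use Klee's idea that a map with small jumps has an approximate fixed point [16]. Cover $\mathcal B$ by finitely many open balls of radius $1/N$ with centers $\zeta_j\in\mathcal B$, and let $(\psi_j)$ be a subordinate partition of unity. Choose a $\frac1N$-optimal profile $u^j$ for each $\widehat W_{\zeta_j}$. The map
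$$\zeta\mapsto\sum_j\psi_j(\zeta)\Gamma(u^j)$$
is continuous from $\mathcal B$ to itself. By Brouwer's theorem it has a fixed point $\zeta^*$.

Let $u$ be $\delta$-optimal for $\widehat W_{\zeta^*}$. Whenever $\psi_j(\zeta^*)>0$, Lemma 4 gives $|\Gamma(u)-\Gamma(u^j)|\le K/\sqrt N$. Averaging over $j$ shows that $e=|\Gamma(u)-\zeta^*|\le K/\sqrt N$.

A unilateral deviation moves $\Gamma$ by at most $2/N$, so it changes the penalty by at most $2\kappa(e/N+1/N^2)$. Theorem 1 now gives
$$\epsilon(u)\le\delta+\frac{M+2\kappa}N\Big(e+\frac2N\Big)\le\delta+KN^{-3/2}.\qquad∎$$

### 4.3 Relation to $\alpha$-Potential Games

An $\alpha$-potential is a function whose change under every unilateral deviation is within $\alpha$ of the change in the deviator's cost [5]. We show that Theorem 2 does not come from an $\alpha$-potential with small $\alpha$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[5,\infty)$. Let $P(z)=T[z,z,z]$, where $T$ is a trilinear form of norm at most $2$. The derivatives of $\chi(|z|^2)P(z)$ up to order four are bounded by a constant $K_*$ independent of $T$ and of the dimension. From now on, fix $\gamma=\min\{1/6,1/(2K_*)\}$. Then
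$$\Phi_P(z)=\tfrac12|z|^2-\gamma\chi(|z|^2)P(z) \tag{9}$$
has Hessian between $\frac12I$ and $\frac32I$, and satisfies Assumption 3 with $M=\frac12$.

**Proposition 2.** For every even $N$, there is a game with $\mathcal X=\mathbb R^2$ and a coupling of the form (9) in which every $\alpha$-potential has $\alpha\ge\gamma/(4N)$.

*Proof.* Take $P(z)=z_1^2z_2-z_1z_2^2$ and $G=v_i=0$. Half of the agents choose $x_i\in\{0,e_1\}$, and the others choose $x_i\in\{0,e_2\}$. For $|z|\le1$, direct computation gives
$$\tau(z,e_1)=\frac{1-2\gamma z_2}{2N},\qquad\tau(z,e_2)=\frac{1+2\gamma z_1}{2N},\qquad\tau(z,0)=0.$$
Following the cycle test of [17], start from zero and move one agent at a time. Switch on the first group, switch on the second, switch off the first, and switch off the second. By (3), the cost changes of the movers add up to
$$\tfrac14+\tfrac14(1+\gamma)-\tfrac14(1-\gamma)-\tfrac14=\tfrac\gamma2 .$$
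The changes of any function around this cycle of $2N$ steps add up to zero. Hence $2N\alpha\ge\gamma/2$. ∎

Theorem 2 gives $\epsilon=O(N^{-2})$ for the same game. It needs $W_z$ to be accurate only at profiles with mean near $z$.

## 5 Implications on Existence, Uniqueness and Efficiency

The corrected optimum retains approximate versions of the properties established in [3]. Call a profile $u$ as in Theorem 2 an *output* of Algorithm 1.

**Proposition 3.** Under Assumptions 3 and 4:

1. The game has an $O(\sqrt n/N^2)$-Nash equilibrium, which is obtained by approximately solving $1+\lceil\log_2\log_2N\rceil$ welfare problems.
2. Any two outputs, from any starting points, satisfy $|m(u)-m(u')|\le3\rho$.
3. Every output satisfies $W^0(u)\le\inf W^0+\delta+2L+2|\nabla G(0)|+\beta$.

*Proof.* For the first claim, take $\delta=N^{-2}$ in Theorem 2. For the second, put $e=|m(u)-m(u')|$. Lemma 3 and (7) give $e^2\le\rho(e+4\rho)$, so $e\le3\rho$. The third follows from (8) and the bound $|W_z-W|\le L/2$ given by Lemma 1. ∎

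Thus the correction costs only $O(1/N)$ per agent in the original welfare. We make no claim about the complexity of each welfare problem, which may be non-convex.

## 6 Case Studies: Optimality of the Rates

This section constructs games in which no profile is more accurate than the bounds above.

**Theorem 4.** There are absolute positive constants $c,L,M,\mu,N_1$ for which the following games exist. Each satisfies Assumptions 1–3, with $G=0$ and $|x_i|\le1$.

- **(a)** For all $d\ge2$ and $N\ge2$, a deterministic game with $H\succeq\mu I$ in which every profile has $\epsilon(u)\ge c\sqrt n/N^2$.
- **(b)** For all $d\ge6$ and $N\ge N_1$, a game with monotone $F$ in which every profile has $\epsilon(u)\ge cN^{-3/2}$.
- **(c)** For all $d\ge6$ and $N\ge N_1$, a game in which every profile has $\epsilon(u)\ge c/N$.

The three parts are proved in Sections 6.1–6.3. We allow states of norm up to $2$, since replacing $x_i$ by $x_i/2$ and $\Phi$ by $\Phi(2\,\cdot)$ preserves all costs. Unused coordinates $z_\perp$ contribute $\frac12|z_\perp|^2$ to $\Phi$. Unused agents have the single state $0$, and $v_i=0$ unless stated otherwise.

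The constructions share one mechanism. Identify $\mathbb C$ with the Euclidean plane, and let $R$ be the rotation by a right angle. A leader, labeled $0$, and $k$ followers choose unit vectors $s_0,s_1,\dots,s_k\in\mathbb C$. Put
$$w=\frac1k\sum_{i=1}^ks_i,\qquad h_\nu(s,w)=s+\gamma Rw-\nu(1+|w|^2)w,\qquad\nu\in\{0,1\}.$$
The leader wants to align with the followers, while the followers want to stay at an angle from the leader.

**Lemma 5.** There is an absolute constant $c_0>0$ with the following property. Let $k\ge10/c_0$, $a\ge b>0$ and $\nu\in\{0,1\}$. Suppose that, for some constants $\ell_i$ and all profiles,
$$J_0=\ell_0-a\,s_0\cdot w,\qquad\big|J_i-\ell_i+b\,s_i\cdot h_\nu(s_0,w)\big|\le\tfrac12c_0b\quad(1\le i\le k).$$
Then every profile has $\epsilon(u)\ge c_0b$.

This lemma is proved in Appendix E.

### 6.1 Example: Strongly Monotone Coupling

Suppose first that $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant. Put
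$$k=\lfloor n/3\rfloor,\qquad\theta=\sqrt k/N,\qquad b=\sqrt k/N^2.$$
We work in $(\mathbb C\times\mathbb R)^k$, with coordinates $(p_j,t_j)_{j\le k}$, and use (9) with
$$P=\frac1{\sqrt k}\Big(\sum_jt_jp_j\Big)\cdot R\Big(\sum_jp_j\Big).$$
By the Cauchy–Schwarz inequality, $P$ comes from a trilinear form of norm at most $1$.

Follower $i$ has state $(s_i,1)$ in block $i$ and zero elsewhere. The leader has state $(-\theta s_0,0)$ in every block, so its norm is $k/N\le1$. Block $j$ of $\bar x$ is $(s_j-\theta s_0,1)/N$, and the cutoff equals $1$ near $\bar x$.

The polynomial $P$ vanishes whenever all $t_j$ are equal. Hence its derivatives in the $p_j$ vanish at $\bar x$, while
$$\frac{\partial P}{\partial t_i}(\bar x)=b\,(s_i-\theta s_0)\cdot R(w-\theta s_0).$$
This differs from $b\,s_i\cdot Rw$ by at most $2\theta b$. Also $\bar x\cdot x_i=2/N-b\,s_i\cdot s_0$. Therefore
$$J_0=\frac{k\theta^2}N-kb\,s_0\cdot w,\qquad\Big|J_i-\frac2N+b\,s_i\cdot h_0(s_0,w)\Big|\le2\theta b.$$
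Since $\theta\le n_0^{-1/2}$, Lemma 5 applies and gives $\epsilon(u)\ge c_0\sqrt n/(2N^2)$.

For $2\le n<n_0$, use (9) on $\mathbb R^2$ with $P=z_1^2z_2-z_1z_2^2$. Two agents have states $x_i=u_ie_i$ with $u_i\in\{0,1\}$, and costs
$$v_1=\Big(\frac\gamma{2N^2}-\frac1N\Big)u_1,\qquad v_2=-\Big(\frac\gamma{2N^2}+\frac1N\Big)u_2.$$
Substitution in (1) gives
$$J_1=\frac\gamma{N^2}u_1\big(\tfrac12-u_2\big),\qquad J_2=\frac\gamma{N^2}u_2\big(u_1-\tfrac12\big). \tag{10}$$
At each of the four profiles, one agent can gain $\gamma/(2N^2)$. Since $n<n_0$, part (a) follows.

**Remark 2.** Strong monotonicity alone does not improve the order $N^{-1}$. Take the game (10) for a population of two, and add $N-2$ agents with state $0$. Replace $\Phi$ by $(2/N)^2\Phi(Nz/2)$ and multiply $v_1,v_2$ by $2/N$. The constants $L$ and $\mu$ are unchanged, but every profile now has $\epsilon(u)=\gamma/(4N)$.

### 6.2 Example: Monotone Coupling

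We work in $\mathbb C^3$ with coordinates $(y,p,t)$, and put $\omega=(p,t)$. Let $q(\omega)=(Rp)\cdot t^2$, where $t^2$ is the complex square. Define $Q$ by $Q''=\chi/2$ and $Q(0)=Q'(0)=0$, so that $Q(r)=r^2/4$ for $r\le4$. Set
$$\Phi=\tfrac12|y|^2+\tfrac12|t|^2+Q(|\omega|^2)-\gamma\chi(|\omega|^2)q(\omega).$$
Its derivatives of orders two to four are bounded, because $Q$ is affine on $[5,\infty)$.

The function $\Phi$ is convex. Indeed, the Hessian of $Q(|\omega|^2)$ is at least $\min\{|\omega|^2,4\}I$, which dominates the last term when $|\omega|\ge2$. When $|\omega|<2$, every direction $\omega'=(p',t')$ satisfies
$$|D^2q(\omega)[\omega',\omega']|\le4|t||p'||t'|+2|p||t'|^2\le2|\omega|^2|p'|^2+6|t'|^2,$$
so $\gamma\le1/6$ suffices.

Let $k=\lfloor\sqrt N\rfloor$, and let $\xi_1,\dots,\xi_k$ be independent fair signs. With a fixed choice of complex square root, the states are
$$x_0=(-s_0,0,0),\qquad x_i=(s_i/k,\ s_i,\ t_i),\qquad t_i=\xi_i\sqrt{s_i}.$$
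The components of $\bar x$ satisfy $|\bar\omega|^2\le2$ and
$$\bar y=\frac{w-s_0}N,\qquad\bar p=\frac{kw}N,\qquad\mathbb E\,\bar t^{\,2}=\frac{kw}{N^2},\qquad\mathbb E\,\bar t\,t_i=\frac{s_i}N,$$
where bars denote averages and the last two products are complex. Consequently,
$$\mathbb E\,Dq(\bar\omega)[(s_i,t_i)]=(Rs_i)\cdot\mathbb E\,\bar t^{\,2}+2(R\bar p)\cdot\mathbb E\,\bar t\,t_i=\frac k{N^2}\,s_i\cdot Rw. \tag{11}$$
We also have $\mathbb E[\bar t\cdot t_i]=1/N$, $\mathbb E|\bar t|^2=k/N^2$ and $|\bar p|,|\bar t|\le k/N$. The contribution of $Q$ to $J_i$ is
$$\mathbb E\big[(|\bar p|^2+|\bar t|^2)(\bar p\cdot s_i+\bar t\cdot t_i)\big],$$
which is therefore within $3k^2/N^3$ of $(k/N)^3|w|^2\,s_i\cdot w$. Altogether, $J_0=(1-s_0\cdot w)/N$ and
$$J_i=\frac1N+\frac{s_i\cdot(w-s_0)}{kN}+\frac{k^3}{N^3}|w|^2\,s_i\cdot w-\frac{\gamma k}{N^2}\,s_i\cdot Rw+O(N^{-2}).$$
Each of $1/(kN)$, $k^3/N^3$ and $k/N^2$ equals $N^{-3/2}+O(N^{-2})$. Hence, uniformly over profiles,
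$$J_i=\frac1N-N^{-3/2}\,s_i\cdot h_1(s_0,w)+O(N^{-2}).$$
For large $N$, Lemma 5 with $a=1/N$ and $b=N^{-3/2}$ proves part (b).

### 6.3 Example: Non-Monotone Coupling

With $z=(y,p,t)$, and with $q$ and $t_i$ as above, take $k=N-1$ and
$$\Phi(z)=-\chi(|z|^2)\big(y\cdot p+\gamma q(p,t)\big),\qquad x_0=(s_0,0,0),\qquad x_i=(0,s_i,t_i).$$
The cutoff equals $1$ near $\bar x$, and (11) still holds. Thus
$$J_0=-\frac kN\,s_0\cdot w,\qquad J_i=-\frac{s_i\cdot s_0}N-\frac{\gamma k}{N^2}\,s_i\cdot Rw=-\frac1N\,s_i\cdot h_0(s_0,w)+O(N^{-2}).$$
For large $N$, Lemma 5 with $a=k/N$ and $b=1/N$ proves part (c), and with it Theorem 4. ∎

## 7 Conclusion

A separable correction for each agent's price impact turns the social optimum into an $O(\sqrt{\min\{d,N\}}/N^2)$-Nash equilibrium for smooth, strongly monotone couplings, with no duality assumption. This rate is optimal in both the population size and the dimension. In fixed dimension $d\ge6$, the optimal exponents of $1/N$ for general, monotone and strongly monotone couplings are $1$, $3/2$ and $2$. For merely monotone couplings, the optimal rate remains open in infinite dimension. It is also open for deterministic agents, since the example of Section 6.2 uses noise.

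## Appendix

### A: Proof of Lemma 1

Since $\phi(z+x/N)-\phi(z)=\int_0^1F(z+tx/N)\cdot x\,dt$, we have
$$\tau(z,x)=\int_0^1\big[F(z+x/N)-F(z+tx/N)\big]\cdot x\,dt.$$
The Lipschitz bound on $F$ gives the first claim. Under Assumption 3, writing the bracket as an integral and exchanging the order of integration gives
$$\tau(z,x)=\frac1N\int_0^1t\;x\cdot H(z+tx/N)x\,dt.$$
Differentiating in $z$ gives the other two bounds. ∎

### B: Proof of Lemma 2

The polytope $\{\theta\in[-1,1]^N:\sum_i\theta_iy_i=0\}$ contains $0$, so it has a vertex $\theta$. The vectors $y_i$ with $|\theta_i|<1$ are linearly independent, since otherwise $\theta$ could be moved both ways along a dependence. There are thus at most $\min\{d',N\}$ of them. Independent signs $\sigma_i$ with means $\theta_i$ satisfy
$$\mathbb E\Big|\sum_i\sigma_iy_i\Big|^2=\sum_i(1-\theta_i^2)|y_i|^2\le4\min\{d',N\}.$$
Take a realization that obeys this bound, and let $A=\{i:\sigma_i=1\}$. ∎

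### C: Proof of Lemma 3

By Lemma 1, $|W_z-W|\le L/2$, and likewise for $z'$. So $u$ and $u'$ are $(L+1)$-optimal for $W$, and their means lie in $Z$. Let $x_i$ and $x_i'$ be their states, driven by the same noises, and put $\Delta=m(u')-m(u)$.

*Step 1: exchanging controls.* Choose $A$ by applying Lemma 2 to the vectors $\mathbb E(x_i'-x_i)$. Put
$$a=\frac1N\sum_{i\in A}(x_i'-x_i),\qquad b=\frac1N\sum_{i\notin A}(x_i'-x_i),\qquad r=\mathbb Ea-\mathbb Eb.$$
Then
$$\mathbb Ea=\frac{\Delta+r}2,\qquad\mathbb Eb=\frac{\Delta-r}2,\qquad|r|\le\frac{2\sqrt n}N,\qquad\operatorname{Var}a+\operatorname{Var}b\le\frac4N.$$
Let $u^A$ agree with $u'$ on $A$ and with $u$ elsewhere, and define $u^{A^c}$ in the same way. For a function $\Psi$ of the profile, write
$$\mathcal D\Psi=\Psi(u)+\Psi(u')-\Psi(u^A)-\Psi(u^{A^c}).$$
By optimality, $W_z(u)\le W_z(u^A)+1/N$ and $W_{z'}(u')\le W_{z'}(u^{A^c})+1/N$. By Lemma 1, $|W_z-W_{z'}|\le M|z-z'|/2$. Hence
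$$\mathcal DW_z\le2/N+M|z-z'|. \tag{12}$$
The operation $\mathcal D$ annihilates sums of single-agent terms, so
$$\mathcal DW_z=\mathcal D\,\mathbb E\phi(\bar x)+\mathcal D\,\mathbb EG(\bar x).$$

*Step 2: the common cost.* The Lipschitz bound on $\nabla G$ gives
$$|G(\bar x+a+b)-G(\bar x+a)-G(\bar x+b)+G(\bar x)|\le\beta|a||b|. \tag{13}$$
Using $2|a||b|\le|a|^2+|b|^2$, we obtain
$$\mathcal D\,\mathbb EG(\bar x)\ge-\frac\beta4\big(|\Delta|^2+|r|^2\big)-\frac{2\beta}N. \tag{14}$$

*Step 3: the supplier's cost.* For $s,t\in[0,1]$, put
$$X=\frac1N\sum_{i\in A}x_i+sa,\qquad Y=\frac1N\sum_{i\notin A}x_i+tb.$$
Then
$$\mathcal D\,\mathbb E\phi(\bar x)=N\int_0^1\!\!\int_0^1\mathbb E\big[a\cdot H(X+Y)b\big]\,ds\,dt. \tag{15}$$
Fix $s,t$, and let a tilde denote subtraction of the mean. The pair $(a,X)$ is independent of $(b,Y)$. Convex combinations of $x_i$ and $x_i'$ have second moment at most $1$, so $\operatorname{Var}X+\operatorname{Var}Y\le1/N$. By the Cauchy–Schwarz inequality,
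$$\mathbb E\big[|\tilde a||\tilde X|\big]\le2/N,\qquad\mathbb E\big[|\tilde b||\tilde Y|\big]\le2/N.$$
Splitting $a$ and $b$ into their means and centered parts produces four terms in (15).

For the term with both means, let $z_0=m(u)+\frac{s+t}2\Delta$, which lies in $Z$. Since $\mathbb E(X+Y)=z_0+\frac{s-t}2r$, we have $\mathbb E|X+Y-z_0|\le2/\sqrt N$. By self-adjointness,
$$\begin{aligned}
\mathbb E\big[(\mathbb Ea)\cdot H(X+Y)\,\mathbb Eb\big]&=\tfrac14\mathbb E\big[\Delta\cdot H(X+Y)\Delta-r\cdot H(X+Y)r\big]\\
&\ge\tfrac14\big(\mu-2M/\sqrt N\big)|\Delta|^2-\tfrac14L|r|^2.
\end{aligned}$$

In the term with $\tilde a$ and $\mathbb Eb$, we may subtract $H(\mathbb EX+Y)$ from $H(X+Y)$, because $\tilde a$ is centered and independent of $Y$. Its absolute value is therefore at most $(2M/N)|\mathbb Eb|$. Likewise, the term with $\mathbb Ea$ and $\tilde b$ is at most $(2M/N)|\mathbb Ea|$ in absolute value. These two bounds add up to at most $(2M/N)(|\Delta|+|r|)$.

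In the term with $\tilde a$ and $\tilde b$, independence allows us to replace $H(X+Y)$ by
$$H(X+Y)-H(\mathbb EX+Y)-H(X+\mathbb EY)+H(\mathbb EX+\mathbb EY).$$
This operator has norm at most $M|\tilde X||\tilde Y|$. The absolute value of the term is thus at most $M\,\mathbb E[|\tilde a||\tilde X|]\,\mathbb E[|\tilde b||\tilde Y|]\le4M/N^2$.

*Step 4: conclusion.* Combining these estimates with (14), (15) and the bound on $|r|$ gives
$$\mathcal DW_z\ge\tfrac14\big(\mu N-2M\sqrt N-\beta\big)|\Delta|^2-2M|\Delta|-(L+8M+3\beta)\frac nN.$$
Choose $N_0$ so that $2M\sqrt N+\beta\le\mu N/2$ for all $N\ge N_0$. For such $N$, use (12) and
$$2M|\Delta|\le\frac{\mu N}{16}|\Delta|^2+\frac{16M^2}{\mu N}$$
to obtain
$$|\Delta|^2\le K_1\Big(\frac n{N^2}+\frac{|z-z'|}N\Big),$$
where $K_1$ depends only on $L,M,\beta,\mu$. With $K_0=\max\{2,2K_1,2N_0\}$, the right side is at most $\frac12\rho^2+\frac12\rho|z-z'|$, which gives the claim. If $N<N_0$, then $|\Delta|\le2\le\rho$, and the claim also holds. ∎

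### D: Proof of Lemma 4

Fix a profile, and write $m=m(u)$, $S=S(u)$ and $\xi=\bar x-m=\frac1N\sum_i\tilde x_i$. By independence, $\xi$ has covariance $S/N$, and
$$\mathbb E\,D^3\Phi(m)[\xi,\xi,\xi]=N^{-3}\sum_i\mathbb E\,D^3\Phi(m)[\tilde x_i,\tilde x_i,\tilde x_i]=O(N^{-2}),$$
$$\mathbb E|\xi|^4\le N^{-4}\Big(\sum_i\mathbb E|\tilde x_i|^4+3\Big(\sum_i\mathbb E|\tilde x_i|^2\Big)^2\Big)=O(N^{-2}).$$
Also $|\mathbb EG(\bar x)-G(m)|\le\beta/(2N)$. Taylor's formula therefore gives, uniformly over profiles,
$$\mathbb E[\phi(\bar x)+G(\bar x)]=\phi(m)+g(m,S)+O(1/N), \tag{16}$$
where $g(m,S)=G(m)+\frac12\operatorname{tr}(H(m)S)$. On $\mathcal B$, the gradient of $g$ is Lipschitz with a constant $\beta_1$ depending only on $\beta,M,d$. Set $\kappa=\beta_1+4$.

Now let $u,u'$ be as in the lemma, and put $\Delta=\Gamma(u')-\Gamma(u)$. Choose $A$ by applying Lemma 2 in $\mathcal Y$ to the differences of the pairs $(\mathbb Ex_i,\operatorname{Cov}x_i)$. In the notation of Appendix C,
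$$\Gamma(u^A)-\Gamma(u)=\frac{\Delta+r}2,\qquad\Gamma(u^{A^c})-\Gamma(u)=\frac{\Delta-r}2,\qquad|r|\le\frac{2\sqrt{\dim\mathcal Y}}N.$$
Since $|\widehat W_\zeta-\widehat W_{\zeta'}|\le(M/2+2\kappa)|\zeta-\zeta'|$, the argument for (12) gives
$$\mathcal D\widehat W_\zeta\le2/N+(M+4\kappa)|\zeta-\zeta'|.$$

We bound the same quantity from below using (16). By the deterministic form of (15) and $0\preceq H\preceq LI$, the term $\phi(m)$ contributes at least $-NL|r|^2/4$. By the argument for (13), the term $g$ contributes at least $-\beta_1(|\Delta|^2+|r|^2)/4$. The penalty contributes exactly $\kappa(|\Delta|^2-|r|^2)/4$, and the separable terms cancel. Thus
$$\mathcal D\widehat W_\zeta\ge|\Delta|^2-K/N.$$
Comparing the two bounds proves the lemma. ∎

### E: Proof of Lemma 5

On the compact set where $|s|=1$, $|w|\le1$ and $\nu\in\{0,1\}$, consider the continuous function
$$\Lambda=\big(|w|-s\cdot w\big)+\big(|h|-w\cdot h\big),\qquad h=h_\nu(s,w).$$
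Both brackets are nonnegative. If $w=0$, the second equals $1$. If $w\ne0$ and the first vanishes, then $s=w/|w|$ and $h\cdot Rw=\gamma|w|^2>0$. In that case $h$ is not parallel to $w$, so the second bracket is positive. Hence $\Lambda$ has a positive minimum, which we call $4c_0$.

Fix a profile, and let $h=h_\nu(s_0,w)$. The leader's best response shows that
$$\epsilon(u)\ge b\big(|w|-s_0\cdot w\big).$$
Let follower $i$ deviate to a unit vector $s'$ with $s'\cdot h=|h|$. This moves $w$ by at most $2/k$. Since $h_\nu(s_0,\cdot)$ is $5$-Lipschitz on the unit disc, it moves $h$ by at most $10/k\le c_0$. The follower therefore gains at least $b(|h|-s_i\cdot h-2c_0)$. Averaging over the followers gives
$$\epsilon(u)\ge b\big(|h|-w\cdot h-2c_0\big).$$
Adding the two inequalities yields $2\epsilon(u)\ge b(\Lambda-2c_0)\ge2c_0b$. ∎

## References

[1] J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2, 2007.

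[2] M. Huang, P. E. Caines and R. P. Malhamé. Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized ε-Nash equilibria. *IEEE Transactions on Automatic Control*, 52, 2007.

[3] S. Li, W. Zhang and L. Zhao. Connections between mean-field game and social welfare optimization. arXiv:1703.10211.

[4] V. N. Kolokoltsov, J. Li and W. Yang. Mean field games and nonlinear Markov processes. arXiv:1112.3744.

[5] X. Guo, X. Li and Y. Zhang. An α-potential game framework for N-player dynamic games. arXiv:2403.16962.

[6] X. Guo, M. Wang and Y. Zhang. Limit theory for N-player α-potential games. arXiv:2606.09815.

[7] K. Liu, N. Oudjane and C. Wan. Approximate Nash equilibria in large nonconvex aggregative games. *Mathematics of Operations Research*, 48, 2023.

[8] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer and C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366.

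[9] D. Fotakis, S. Kontogiannis and P. Spirakis. Selfish unsplittable flows. *Theoretical Computer Science*, 348, 2005.

[10] T. Harks and M. Klimm. On the existence of pure Nash equilibria in weighted congestion games. *Mathematics of Operations Research*, 37, 2012.

[11] G. Christodoulou, M. Gairing, Y. Giannakopoulos and P. G. Spirakis. The price of stability of weighted congestion games. arXiv:1802.09952.

[12] I. Caragiannis and A. Fanelli. On approximate pure Nash equilibria in weighted congestion games with polynomial latencies. arXiv:1902.07173.

[13] G. Siialov, A. Suzdaltsev and I. Zhukov. Congestion games with resource-dependent weights and weight-scaled payoff functions. arXiv:2612.37137.

[14] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37, 1969.

[15] I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra and its Applications*, 41, 1981.

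[16] V. Klee. Stability of the fixed-point property. *Colloquium Mathematicum*, 8, 1961.

[17] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14, 1996.
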